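# A Complex-weighted Refinement Approach to Mixed-data Matrix Completion with Minimax Entrywise Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized latent factor models describe a partially observed $n\times p$ table of continuous, binary, ordinal and count variables through a signal matrix of rank $r$. This paper determines the optimal entrywise error when $r$ may diverge. For bounded signals with factors of full strength, and unknown sampling probabilities of order $\pi$, the minimax rate in the max norm is $\min\{1,\sqrt{r\log(n+p)/((n\wedge p)\pi)}\}$, with no logarithmic gap. The upper bound comes from a refinement procedure that solves randomly complex-weighted estimating equations through logarithmically many convex programs. It needs neither data splitting nor knowledge of the rank, and it converges from every initial estimate.

## 1 Introduction

Large surveys, rating systems and educational tests produce tables in which most cells are empty and the variables have different types. A generalized latent factor model (GLFM) links each cell to the corresponding entry of a low-rank matrix $M^*$. Average estimation error under such models is well studied (Davenport et al., 2014; Lafond, 2015). Predicting every cell reliably calls instead for a bound in the max norm. For linear models, such bounds appear in Abbe et al. (2020) and Chen et al. (2020).

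Chen and Li (2022) obtained max-norm bounds for GLFMs by refining an initial estimate. Write $d=(n\wedge p)\pi$, and let $e_0$ be the root mean squared error of the initial estimate. With data splitting, their error is of order
$$r^{5/2}\log^2(np)\,(d^{-1/2}+e_0). \tag{1}$$
Without splitting, $e_0$ is replaced by $\pi^{-1/2}e_0$. They require $p\pi\gg r^7\log^3(np)$ for binomial and Poisson data, the same with $r^5$ for normal data, and a sufficiently small $e_0$. They ask for the optimal rate when $r$ diverges, and for an extension beyond exponential families.

The closest later work is Huang and Gu (2026). Under uniform sampling and without splitting, they prove sharp rowwise bounds and valid inference for warm-started gradient descent. Their main statements take the rank and condition number to be bounded, and their signal condition contains the factor $\{\log(n\vee p)\}^{5r/2+2}$. Sample sizes linear in $r$ are known for exact recovery from noiseless data (Cai et al., 2026; Hariri, 2026; Yan et al., 2026). A non-linear link adds an incidental-parameter bias that does not arise there.

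This paper replaces (1) by $\sqrt{r\log(n+p)/d}$ and proves a matching lower bound. For factors of full strength, the sample size requirement is $d\ge Cr\log(n+p)$, which is also optimal. There is no condition on the initial estimate or the condition number. The sampling probabilities may be unequal and unknown, and the probit model is covered.

Section 2 describes the model, Section 3 the procedure, and Section 4 the error bounds. Section 5 discusses limitations. All proofs are in the supplementary material that follows.

## 2 Mixed-data Matrix Completion

### 2.1 Notation

Put $N=n+p$ and $L=\log N$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2\to\infty}$ for the spectral, Frobenius, nuclear, max and maximal row norms. For a complex matrix $A$, the transpose is $A^T$, the conjugate is $\bar A$, and $A^H=\bar A^T$. Let $\langle A,B\rangle=\operatorname{tr}(A^HB)$, and let $\circ$ be the entrywise product.

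Cells are indexed by $e=(i,j)$, and $E_e$ is the corresponding unit matrix. For a nonnegative array $v$, put $\|A\|_v^2=\sum_ev_e|A_e|^2$.

### 2.2 Problem Setup

The data matrix $Y$ has independent entries. We observe $\Omega=(\omega_e)$ and $\Omega\circ Y$, where the $\omega_e$ are independent Bernoulli$(\pi_e)$ variables, independent of $Y$. We also write $\Omega$ for the set of observed cells.

### 2.3 Generalized Latent Factor Models

We assume
$$Y_{ij}=g_j(m^*_{ij})+z_{ij},\qquad \mathbb Ez_{ij}=0,$$
where the $g_j$ are known and the real matrix $M^*=(m^*_{ij})$ has rank $r\ge1$. Write $g(M)=(g_j(m_{ij}))$.

**Normal model.** Here $g_j(x)=x$. The variances need not be known.

**Binomial model.** With $k_j$ trials, $g_j(x)=k_je^x/(1+e^x)$.

**Poisson model.** We replace each count by the indicator that it is positive, so that $g_j(x)=1-\exp(-e^x)$. Theorem 3 shows that this costs only a constant factor.

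**Other models.** For probit data, $g_j$ is the normal distribution function. For a non-degenerate exponential family with known dispersion and natural parameter space $\mathbb R$, we replace a response $y$ by $\tanh y$.

## 3 Refined Estimation for Entrywise Optimality

### 3.1 Complex-weighted Estimating Equations

The following calculation is motivation only. Suppose the loadings are known, and a row consists of $r$ blocks with logits $\theta_1,\dots,\theta_r$, each seen through $d/r$ binary responses. Each likelihood estimate has bias of order $r/d$. An incoherent matrix may also contain the entry $r^{-1/2}\sum_k\theta_k$. Its plug-in estimate has standard deviation of order $\sqrt{r/d}$, but the biases can add up to $r^{3/2}/d$. This is the problem of Neyman and Scott (1948); see Lin et al. (2024) for the related barrier $d\asymp r^2$.

To cancel the bias, we use independent complex weights with
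$$\mathbb Ec=1,\qquad \mathbb Ec^l=0\quad(l\ge2). \tag{2}$$
Then $\mathbb E\{c\,\phi(c)\}=\phi(0)$ for entire $\phi$. On average, each residual is thus paired with a fit that omits it. Cancellation by complex randomization goes back at least to Stefanski (1989) and Karmarkar et al. (1993).

Given $\alpha\in(0,1)$, put $\beta=\alpha^2/100$, $a=1/(1-\beta)$ and $R_0=60/\alpha$. The law $\mu_\alpha$ is the following mixture. With probability $1-\beta$, $c$ is uniform on the disc with center $a$ and radius $\beta$. Otherwise $|c|$ is uniform on $[0,R_0]$ and, independently, $\arg c$ has density
$$h(\theta)=1-\frac2\beta\sum_{l\ge2}(l+1)a^{l-1}R_0^{-l}\cos(l\theta)$$
with respect to the uniform law. Lemma 1 verifies (2).

We seek a complex rank-$r$ solution of
$$M^TG=0,\qquad GM^T=0,\qquad\text{where } G=\Omega\circ c\circ\{Y-g(M)\}. \tag{3}$$
For canonical links and $c\equiv1$, these are the score equations used by Chen and Li (2022). No conjugation appears in (3), so the equations are holomorphic.

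### 3.2 Refinement without Data Splitting

For constants $\rho,\kappa\ge1$, let
$$\mathcal D=\{x\in\mathbb C:|\operatorname{Re}x|\le\rho+1/\kappa,\ |\operatorname{Im}x|\le1/\kappa\}.$$
All projections below are in the Frobenius norm.

**Method 1 (Complex-weighted Refinement).**

**Input:** The data, any $M_0\in\mathcal D^{n\times p}$, and tuning parameters $\alpha,\gamma,\sigma,\lambda,t_0$.

**Step 1.** Draw the $c_e$ independently from $\mu_\alpha$. Repeat Steps 2–4 for $t=0,\dots,t_0-1$.

**Step 2.** Put $G_t=\Omega\circ c\circ\{Y-g(M_t)\}$. Let $\tilde G_t$ be its projection onto $\{G:G=\Omega\circ G,\ \|G\|_2\le\lambda\}$.

**Step 3.** Let $Q_t$ be the projection of $2M_t/\sigma$ onto $\{Q:\|Q\|_2\le1\}$. Put $J_t=Q_tQ_t^H-\overline{Q_tQ_t^H}$, $J_t'=Q_t^HQ_t-\overline{Q_t^HQ_t}$, and
$$\Psi_t=\lambda Q_t+\gamma\{(I-J_t)\tilde G_t(I-J_t')-\tilde G_t\}.$$

**Step 4.** Take
$$M_{t+1}\in\arg\min_{M\in\mathcal D^{n\times p}}\ \tfrac12\|M-M_t\|_\Omega^2-\operatorname{Re}\langle\gamma G_t+\Psi_t,M\rangle+\lambda\|M\|_*.$$

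**Output:** $\tilde M=\operatorname{Re}M_{t_0}$.

Each step is a convex problem, which we assume is solved exactly. The term $\lambda Q_t$ undoes the shrinkage of large singular values, as in the local linear approximation of Zou and Li (2008). The rest of $\Psi_t$ reconciles the Hermitian optimality conditions of Step 4 with (3).

**Theorem 1 (Informal version of Theorem 2).** *Suppose that $M^*$ is bounded, $\sigma_r(M^*)\asymp\sqrt{np/r}$ and $(n\wedge p)\pi\ge CrL$. Then, with high probability and for every $M_0$,*
$$\|\tilde M-M^*\|_{\max}\lesssim\sqrt{rL/\{(n\wedge p)\pi\}}.$$

## 4 Theoretical Results

### 4.1 Assumptions and useful quantities

**Assumption 1.** We have $\|M^*\|_{\max}\le\rho$, and $\pi\le\pi_e\le\kappa\pi$ for all $e$.

**Assumption 2.** Each $g_j$ is holomorphic near $\mathcal D$, with $\operatorname{Re}g_j'\ge1/\kappa$ and $|g_j'|\le\kappa$ on $\mathcal D$. Each $z_e$ either satisfies $|z_e|\le\kappa$, or is symmetric with $\mathbb E\exp(z_e^2/\kappa^2)\le3$.

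Let $M^*=U\Sigma V^T$ be the compact singular value decomposition, and put
$$\nu=\|U\|_{2\to\infty}^2\vee\|V\|_{2\to\infty}^2.$$

### 4.2 Error analysis

**Theorem 2.** *There are positive constants $\alpha,\gamma,\epsilon,C_0,C_1$, depending only on $\kappa$, with the following property. Run Method 1 with*
$$\sigma=C_0\rho\sqrt{NL/\pi},\qquad\lambda=\epsilon\pi\sigma,\qquad t_0\ge C_1\log(\rho N).$$
*If Assumptions 1 and 2 hold and $\sigma_r(M^*)\ge\sigma$, then with probability at least $1-N^{-6}$ over the data and weights, simultaneously for all $M_0$,*
$$\|\tilde M-M^*\|_{\max}\le C_1\sqrt{\nu L/\pi}.$$

For comparison, conditions R3 and R4 of Chen and Li (2022) require, for some $\eta\ge-1$,
$$\|U\|_{2\to\infty}^2\lesssim r/n,\qquad\|V\|_{2\to\infty}^2\lesssim r/p,\qquad\sigma_r(M^*)\asymp\sigma_1(M^*)\asymp\sqrt{np}\,r^\eta. \tag{4}$$

In the corollaries, the $\pi_e$ are of order $\pi$. Normal variances are bounded above and below, and the other columns belong to a fixed finite list of the models in Section 2.3.

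**Corollary 1 (Mixed Data).** *Suppose that $M^*$ is bounded, (4) holds, and $(n\wedge p)\pi\ge Cr^{-2\eta}L$. Then with probability at least $1-N^{-6}$,*
$$\|\tilde M-M^*\|_{\max}\lesssim\sqrt{\frac{rL}{(n\wedge p)\pi}}. \tag{5}$$

**Corollary 2 (Normal Model).** *For normal data, (5) holds under (4) and $(n\wedge p)\pi\ge Cr^2L$, whether or not $M^*$ is bounded.*

**Remark 1.** Bound (5) is smaller than the first term of (1) by a factor of order $r^2L^{3/2}$, and the term in $e_0$ is absent. A bounded matrix has $\sigma_r(M^*)\lesssim\sqrt{np/r}$, so $\eta=-1/2$ describes factors of full strength. For fixed rank, Theorem 2 reduces the logarithmic factor in the signal condition of Huang and Gu (2026) to $\sqrt L$.

### 4.3 Minimax lower bound

Let $\mathcal M(r,s)$ consist of the real rank-$r$ matrices satisfying
$$\|M\|_{\max}\le\rho,\quad s\le\sigma_r(M)\le\sigma_1(M)\le9s,\quad\|U\|_{2\to\infty}\le7\sqrt{r/n},\quad\|V\|_{2\to\infty}\le7\sqrt{r/p}.$$
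Put $\varepsilon_*=\min\{1,\sqrt{rL/((n\wedge p)\pi)}\}$.

**Theorem 3.** *Let $N\ge32$, $1\le r\le n\wedge p$, $\pi_e\le\kappa\pi$, and $\sqrt{np}/(12r)\le s\le\rho\sqrt{np/r}/12$. Suppose that the laws of each untransformed response satisfy $\mathrm{KL}(P_m\|P_{m'})\le\kappa(m-m')^2$ for $m,m'\in[-\rho,\rho]$. Then, for some $c_0=c_0(\kappa)>0$,*
$$\inf_{\hat M}\sup_{M^*\in\mathcal M(r,s)}\mathbb P\big(\|\hat M-M^*\|_{\max}\ge c_0\varepsilon_*\big)\ge\tfrac12.$$

**Corollary 3 (Minimax Rate).** *Fix $\rho$ and let $s=\rho\sqrt{np/r}/12$. For all $r\le n\wedge p$ and all $\pi$, the minimax rate in probability over $\mathcal M(r,s)$ is $\varepsilon_*$. In particular, uniform entrywise consistency is possible if and only if $(n\wedge p)\pi\gg r\log(n+p)$.*

## 5 Discussions

Theorems 2 and 3 determine the optimal entrywise rate for a diverging number of factors, and show that attaining it does not require data splitting.

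Some questions remain. We treat the curvature constant $\kappa$ as fixed, whereas Chen and Li (2022) and Huang and Gu (2026) let curvature degenerate. We require known dispersion for non-normal families. We do not determine the rate when $\sigma_r(M^*)<\sigma$, or the exact error of the original procedures of Chen and Li. Finally, our constants are large, and Method 1 has not been evaluated numerically.

# Supplementary Material

## A Proof of Theorem 2

Sections A.1 and A.2 study the weights and the sampling design. Section A.3 shows that Method 1 converges to a well-behaved solution of (3) whenever one exists. Section A.4 proves existence.

Set $\alpha=1/(32\kappa^3)$, $R=R_0+2$ and $\gamma=1/(2R^2\kappa^3)$. Constants $C$ depend only on $\kappa$, and never on $\epsilon$ or $C_0$. We choose $\epsilon$ small in terms of $\kappa$, and then $C_0$ large in terms of $\kappa$ and $\epsilon$.

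Since $U=M^*V\Sigma^{-1}$ and $V=M^{*T}U\Sigma^{-1}$,
$$r/N\le\nu\le\rho^2N/\sigma^2=\pi/(C_0^2L),\qquad\sigma\le\rho N. \tag{6}$$
In particular $N\pi\ge C_0^2rL$, so $N$ is large.

Let $T$ be the space of complex matrices $UK_1+K_2V^T$, and let $\mathcal P$ be the orthogonal projection onto it. The space $T$ is closed under conjugation. The real vectors $a_e=\mathcal PE_e$ satisfy $\|a_e\|^2\le2\nu$ and $\sum_ea_ea_e^T=I_T$.

### A.1 Analysis of the weights

Write $\bar\partial=(\partial_x+\mathrm i\partial_y)/2$.

**Lemma 1.** *The law $\mu_\alpha$ is well defined, satisfies (2), and has $\mathbb E|c-1|\le\alpha$. There is a function $\tau$ with $|\tau|\le C$ such that every smooth $\phi:\mathbb C\to\mathbb C$ satisfies*
$$\mathbb E\{c\,\phi(c)\}=\phi(0)+\mathbb E\{\tau(c)\,\bar\partial\phi(c)\}. \tag{7}$$

*Proof.* As $a\le2$ and $R_0\ge8$, we have $\sum_{l\ge2}(l+1)a^{l-1}R_0^{-l}\le9/R_0^2=\beta/4$. Thus $1/2\le h\le3/2$.

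The first mixture component contributes $a^{l-1}$ to $\mathbb Ec^l$. The second contributes $0$ for $l=1$ and $-a^{l-1}$ for $l\ge2$. This gives (2). Also $\mathbb E|c-1|\le3\beta+\beta(R_0+1)\le\alpha$.

Normalize area measure $dA$ so that the unit disc has mass one. The density $\varrho$ of $c$ satisfies $1/C\le|u|\varrho(u)\le C$ for $0<|u|\le R_0$. We may assume that $\phi$ has compact support. The Cauchy–Pompeiu formula $\phi(x)=\int(x-u)^{-1}\bar\partial\phi(u)\,dA(u)$ gives
$$\mathbb E\{c\phi(c)\}-\phi(0)=\int k\,\bar\partial\phi\,dA,\qquad k(u)=\mathbb E\frac{c}{c-u}+\frac1u.$$
For $|u|>R_0$, a geometric series and (2) give $k(u)=0$. For $|u|\le R_0$, the upper bound on $|u|\varrho(u)$ gives $|k(u)|\le C/|u|$. Take $\tau=k/\varrho$ on this disc. ∎

### A.2 Non-asymptotic probabilistic analysis

Besides symmetrization and the contraction principle for signs and Gaussians (Ledoux and Talagrand, 1991), we use the following standard facts.

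**(F1)** (Tropp, 2015.) Independent symmetric $m\times m$ matrices $K_e$ satisfy
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum K_e\Big)\ge x\Big\}\le e^{-x}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{K_e}\Big).$$
If they are centered and $\|K_e\|_2\le b$, then
$$\mathbb E\Big\|\sum K_e\Big\|_2\le C\Big\{\Big\|\sum\mathbb EK_e^2\Big\|_2\log(2m)\Big\}^{1/2}+Cb\log(2m).$$
If $\varepsilon$ has independent sign or standard normal entries, then $\mathbb E_\varepsilon\|\varepsilon\circ\Omega\|_2\le\sqrt{2LD}$, where $D$ is the largest row or column sum of $\Omega$.

**(F2)** (Ledoux and Talagrand, 1991.) A set of Gaussian width $W$ has an $x$-net with at most $\exp(CW^2/x^2)$ points. A convex $b$-Lipschitz function of independent signs is $Cb$-sub-Gaussian about its mean.

**(F3)** (Talagrand's inequality; Klein and Rio, 2005.) Let $\Xi=\sup_f|\sum_ef_e(v_e)|$, where the $v_e$ are independent. Suppose that the summands are centered, bounded by $b$, and have total variance at most $u$. Then $\Xi\le C(\mathbb E\Xi+\sqrt{ux}+bx)$ with probability at least $1-e^{-x}$.

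Let $d_e=\kappa$ in the bounded case of Assumption 2, and $d_e=|z_e|$ otherwise. Then $|z_e|\le d_e$ and $\mathbb E(z_e\mid d_e)=0$. Put $w_e=\omega_e(1+d_e^2)$.

**Lemma 2.** *With probability at least $1-N^{-10}$, all row and column sums of $w$ are at most $CN\pi$, $\max_ew_e\le CL$, and $\|\xi\|_w^2\le C\pi\|\xi\|_F^2$ for all $\xi\in T$.*

*Proof.* By convexity, $\mathbb Ee^{xw_e}\le e^{C\pi x}$ for $0\le x\le\kappa^{-2}$. Chernoff's bound and $L\le N\pi$ give the first two claims.

For $x=1/(2\nu\kappa^2)$, the same estimate gives $\log\mathbb E\exp(xw_ea_ea_e^T)\preceq C\pi x\,a_ea_e^T$. By (F1), $\|\sum w_ea_ea_e^T\|_2\le C(\pi+\nu L)$ with the required probability. Now use (6). ∎

Let $[\,\cdot\,]$ denote entrywise truncation to $[-\ell,\ell]$, where $\ell=4\rho/\epsilon$. For real $\xi\in T$ and real $Z$, define
$$f(\xi,Z)_e=|\xi_e+[Z]_e|\wedge4\rho,\qquad\mathcal N(\xi,Z)=\|\xi\|_F^2+\|Z\|_F^2+\sigma\|Z\|_*.$$

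**Lemma 3.** *With probability at least $1-N^{-20}$, for both $v=\Omega$ and $v=(\omega_e|c_e-1|)$,*
$$\Big|\|f(\xi,Z)\|_v^2-\|f(\xi,Z)\|_{\mathbb Ev}^2\Big|\le\epsilon^2\pi\,\mathcal N(\xi,Z)\quad\text{whenever }\mathcal N(\xi,Z)\le\rho^2N^3. \tag{8}$$

*Proof.* Put $K=\epsilon C_0$. Fix $x>0$, take all suprema over $\{\mathcal N\le x\}$, and let $\Xi$ be the supremum of the left side of (8). Symmetrize, and remove the outer truncation by contraction. With independent signs $\varepsilon_e$, this gives
$$\mathbb E\Xi\le C\,\mathbb E\sup\Big|\sum_e\varepsilon_ev_e(\xi_e+[Z]_e)^2\Big|.$$
We expand the square.

By (F1), the term in $\xi_e^2$ contributes at most $Cx(\sqrt{\nu\pi L}+\nu L)\le C\pi x/K$.

By contraction and (F1), the term in $[Z]_e^2$ contributes at most
$$C\ell(x/\sigma)\,\mathbb E\|\varepsilon\circ\Omega\|_2\le C\ell(x/\sigma)\sqrt{N\pi L}\le C\pi x/K.$$
With $v=\Omega$, this estimate also shows $\mathbb E\sup\|[Z]\|_\Omega^2\le C\pi x$.

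The cross term is at most $2\sqrt x\,\sup_{y\in\mathcal Y}\|\mathcal P(\varepsilon\circ y)\|_F$, where $\mathcal Y=\{v\circ[Z]\}$. Put $b=\sup_{\xi\in T}\|\xi\|_\Omega/\|\xi\|_F$. Since $b\le1$, Lemma 2 gives $\mathbb Eb^2\le C\pi$.

Condition on $\Omega$ and $v$. The function $\|\mathcal P(\varepsilon\circ y)\|_F$ is $b$-Lipschitz in $y$. As a function of $\varepsilon$, it is convex and $R\ell b$-Lipschitz, with mean at most $\sqrt{2\nu}\|y\|_F$. Let $W$ be the Gaussian width of $\mathcal Y$. Applying (F2) with a net of radius $\sqrt{\ell W}$ gives
$$\mathbb E_\varepsilon\sup_{y}\|\mathcal P(\varepsilon\circ y)\|_F\le\sqrt{2\nu}\sup_y\|y\|_F+Cb\sqrt{\ell W}.$$
Gaussian contraction and (F1) give $\mathbb E(\ell W)\le C\pi x/K$. By Cauchy–Schwarz, the right side therefore has expectation at most $C\pi\sqrt{x/K}$. Altogether, $\mathbb E\Xi\le C\pi x/\sqrt K$.

Each summand $v_ef(\xi,Z)_e^2$ is at most $C(\nu+\ell/\sigma)x\le C\pi x/(KL)$, and their means add up to at most $C\pi x$. Their total variance is thus at most $C\pi^2x^2/(KL)$. By (F3), with probability at least $1-N^{-22}$,
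$$\Xi\le C\pi x/\sqrt K\le\epsilon^2\pi x/2.$$

A union bound over dyadic $x$ proves (8) for $\rho^2\le\mathcal N\le\rho^2N^3$. When $\mathcal N\le\rho^2$, neither truncation is active. Scaling $(\xi,Z)$ by $u\ge1$ within this range multiplies the left side of (8) by $u^2$, and the right side by at most $u^2$. Scaling up to $\mathcal N=\rho^2$ proves the remaining case. ∎

Given $\Omega$, call $c\in\mathbb C^\Omega$ *good* if $\max_e|c_e|\le R_0$ and (8) holds for both choices of $v$. Call $c$ *admissible* if its max-norm distance from a good vector is less than $\alpha$.

By Markov's inequality, with probability at least $1-2N^{-10}$ the conclusion of Lemma 2 holds and
$$\mathbb P(c\text{ is not good}\mid\Omega)\le N^{-10}. \tag{9}$$
**From now on we condition on such a realization of $\Omega$ and $(d_e)$.** The $z_e$ remain independent, centered, and independent of $c$.

### A.3 Non-probabilistic bounds for solutions to the estimating equations

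Let $\theta=(X_1,X_2,\Lambda)$ range over complex matrices of sizes $n\times r$, $p\times r$ and $r\times r$, with $U^TX_1=0$ and $V^TX_2=0$. For a real matrix $y$, put
$$A=U+X_1,\quad B=V+X_2,\quad M=A\Lambda B^T,\quad G=\Omega\circ c\circ\{y-g(M)\}.$$
Let $D_j=\operatorname{diag}(\sqrt{w_{ij}})_{i\le n}$, $D_i'=\operatorname{diag}(\sqrt{w_{ij}})_{j\le p}$, and $\delta=C_0\sqrt{\nu L/\pi}\le1$.

Let $\mathcal F$ be the following list of matrices, with all indices varying:
$$\frac{X_k}{\epsilon},\quad\frac{D_jX_1}{\epsilon\sqrt\pi},\quad\frac{D_i'X_2}{\epsilon\sqrt\pi},\quad\frac{\text{a row of }X_k}{\epsilon\sqrt\nu},\quad\frac{\Lambda-\Sigma}{\epsilon\sigma},\quad\frac G\lambda,\quad\frac{m_e-m_e^*}{\epsilon\delta}. \tag{10}$$
Their ranks add up to at most $N^3$. Put
$$q=\lceil L\rceil,\qquad S=\sum_{F\in\mathcal F}\operatorname{tr}(F^HF)^q.$$

Call $\theta$ a *regular solution* for $(y,c)$ if
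$$M\in\mathcal D^{n\times p},\qquad A^TG=0,\qquad GB=0,\qquad S<1.$$
Every matrix in (10) then has spectral norm below one. In particular, the entries of $M$ are interior to $\mathcal D$, and $\sigma_r(M)\ge\sigma_r(\Lambda)\ge\sigma/2$. Moreover, $M$ determines $\theta$, since $\Lambda=U^TMV$, $A=MV\Lambda^{-1}$ and $B^T=\Lambda^{-1}U^TM$.

Let $P$ and $P'$ be the Hermitian projections onto the ranges of $A$ and $\bar B$. Define
$$Z(\Delta)=(I-P)\Delta(I-P'),\qquad\mathcal V(\Delta)=\|\Delta\|_\Omega^2+\lambda\|Z(\Delta)\|_*,$$
$$\mathcal L\xi=(I+X_1U^T)\,\xi\,(I+VX_2^T).$$
The map $\mathcal L$ sends $T$ onto $\{AK_1+K_2B^T\}$.

**Lemma 4.** *Let $c$ be admissible, and let the first three types of matrices in (10) have norm at most one.*

*(a) For $\xi\in T$, $\|\mathcal L\xi-\xi\|_F\le3\epsilon\|\xi\|_F$ and $\|\mathcal L\xi-\xi\|_w\le3\epsilon\sqrt\pi\|\xi\|_F$.*

*(b) If $K=\Omega\circ K$, then $\|(P-\bar P)K\|_F+\|K(P'-\bar P')\|_F\le C\epsilon\sqrt\pi\|K\|_F$.*

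*(c) If the real and imaginary parts of $\Delta$ have max norm at most $4\rho$, then*
$$\pi\|\Delta\|_F^2\le3\mathcal V(\Delta),\qquad\sum_e\omega_e|c_e-1||\Delta_e|^2\le\frac{\mathcal V(\Delta)}{4\kappa^2}.$$

*Proof.* (a) Summing over columns gives $\|X_1K\|_w\le\epsilon\sqrt\pi\|K\|_F$ for every $K$. Summing over rows gives the same bound for $KX_2^T$. Both claims follow from
$$\mathcal L\xi-\xi=X_1U^T\xi+(I+X_1U^T)\xi VX_2^T.$$

(b) We have $P=AA^+$, where $A^+=(I+X_1^HX_1)^{-1}A^H$ satisfies $\|A^+-U^T\|_2\le2\epsilon$. For any $K'$,
$$(P-UU^T)K'=U(A^+-U^T)K'+X_1A^+K'.$$
The first term lies in $T$. Lemma 2 and the proof of (a) therefore bound the $\Omega$-norm of the sum by $C\epsilon\sqrt\pi\|K'\|_F$. The same holds for $\bar P$, by conjugation. Subtraction and duality prove the first bound. The second is symmetric.

(c) First let $c$ be good. Write $Z=Z(\Delta)$ and $\Delta-Z=\mathcal L\xi=\xi+E$, with $\xi\in T$. By (a), $\|\xi\|_F\le2\|\Delta\|_F$. The real parts of $(\xi,Z)$, and likewise the imaginary parts, thus have
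$$\mathcal N\le x:=5\|\Delta\|_F^2+\sigma\|Z\|_*\le\rho^2N^3.$$
Denoting either part by a superscript $\circ$, we have
$$\big|f(\xi^\circ,Z^\circ)_e-|\Delta^\circ_e|\big|\le|E_e|+f(0,\epsilon Z^\circ)_e.$$
Indeed, the first term suffices when $|Z_e^\circ|\le\ell$, and the second equals $4\rho$ otherwise.

By (a) and (8), the matrix on the right has $\Omega$-norm at most $C\epsilon\sqrt{\pi x}$ and Frobenius norm at most $C\epsilon\sqrt x$. Applying (8) once more gives, for both choices of $v$,
$$\big|\|\Delta\|_v-\|\Delta\|_{\mathbb Ev}\big|\le C\epsilon\sqrt{\pi x}.$$

Note that $\epsilon^2\pi x=5\epsilon^2\pi\|\Delta\|_F^2+\epsilon\lambda\|Z\|_*$. The first choice of $v$ gives $\pi\|\Delta\|_F^2\le2\|\Delta\|_\Omega^2+C\epsilon^2\pi x$, and hence the first claim. The second choice gives
$$\sum_e\omega_e|c_e-1||\Delta_e|^2\le2\alpha\kappa\pi\|\Delta\|_F^2+C\epsilon\mathcal V(\Delta)\le7\alpha\kappa\mathcal V(\Delta).$$
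Passing to an admissible $c$ adds at most $\alpha\mathcal V(\Delta)$. Finally, $8\alpha\kappa=1/(4\kappa^2)$. ∎

**Lemma 5 (Global convergence).** *Let $c$ be admissible, and let $M$ come from a regular solution for $(y,c)$. From any $M_0$, Steps 2–4 applied to $y$ satisfy*
$$\mathcal V(M_{t+1}-M)\le\{1-\gamma/(2\kappa)\}\,\mathcal V(M_t-M).$$
*In particular, the regular solution is unique.*

*Proof.* Apply Steps 2 and 3 to $M$ itself, obtaining $\tilde G,Q,J,J',\Psi$. Then $\tilde G=G$, and $Q$ is the polar factor of $M$. Hence $J=P-\bar P$ and $J'=P'-\bar P'$. The estimating equations say that $\bar PG=0$ and $G\bar P'=0$. Therefore
$$\gamma G+\Psi=\lambda Q+\gamma Z(G). \tag{11}$$

Put $\Delta=M_t-M$ and $\Delta'=M_{t+1}-M$. The optimality condition of Step 4, tested at $M$, is
$$\operatorname{Re}\langle\Omega\circ(\Delta'-\Delta),\Delta'\rangle+\lambda(\|M+\Delta'\|_*-\|M\|_*)\le\operatorname{Re}\langle\gamma G_t+\Psi_t,\Delta'\rangle.$$
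The subgradient inequality for the nuclear norm gives
$$\|M+\Delta'\|_*-\|M\|_*\ge\operatorname{Re}\langle Q,\Delta'\rangle+\|Z(\Delta')\|_*.$$
Let $W=\Omega\circ\Delta+\gamma(G_t-G)$. Using (11), $\gamma\|G\|_2\le\lambda/2$ and $2\operatorname{Re}\langle W,\Delta'\rangle\le\|W\|_F^2+\|\Delta'\|_\Omega^2$, we obtain
$$\mathcal V(\Delta')\le\|W\|_F^2+2\|\Psi_t-\Psi\|_F\|\Delta'\|_F. \tag{12}$$

As $\mathcal D$ is convex, $W_e=\omega_e(1-\gamma c_eb_e)\Delta_e$ for some $b_e$ with $\operatorname{Re}b_e\ge1/\kappa$ and $|b_e|\le\kappa$. By Lemma 4(c),
$$\|W\|_F^2\le\Big(1-\frac{2\gamma}\kappa+\gamma^2R^2\kappa^2\Big)\|\Delta\|_\Omega^2+2\gamma\kappa\sum_e\omega_e|c_e-1||\Delta_e|^2\le\Big(1-\frac\gamma\kappa\Big)\mathcal V(\Delta).$$

Convex projections are nonexpansive. Thus $Q_t-Q$, $J_t-J$ and $J_t'-J'$ have Frobenius norms at most $8\|\Delta\|_F/\sigma$, and $\|\tilde G_t-G\|_F\le C\|\Delta\|_\Omega$. Also $\|J_t\|_2,\|J_t'\|_2\le1$ and $\|\tilde G_t\|_2\le\lambda$.

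In $\Psi_t$, first replace $(Q_t,J_t,J_t')$ by $(Q,J,J')$. Then replace $\tilde G_t$ by $G$, using Lemma 4(b). This yields
$$\|\Psi_t-\Psi\|_F\le C(\lambda/\sigma)\|\Delta\|_F+C\epsilon\sqrt\pi\|\Delta\|_\Omega\le C\epsilon\sqrt{\pi\mathcal V(\Delta)}.$$
The last term of (12) is therefore at most $C\epsilon\{\mathcal V(\Delta)+\mathcal V(\Delta')\}$. This proves the contraction for small $\epsilon$.

By Lemma 4(c), a fixed sequence of iterates converges to every regular solution. Hence there is at most one. ∎

Next we measure the influence of a single cell. Replace $G$ by $G+uE_e$, both in the equations and in (10). Let $F^{(e)}$ be the derivative of $F\in\mathcal F$ at $u=0$ along the perturbed solution. Sums over $e$ below run over $\Omega$.

**Lemma 6 (Influence bounds).** *At a regular solution with admissible $c$, the estimating equations have an invertible Jacobian. For every $F\in\mathcal F$ and all unit vectors $x,x'$,*
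$$\sum_ew_e\|F^{(e)}x\|^2\le v_0,\qquad\sum_ew_e\|x'^HF^{(e)}\|^2\le v_0,\qquad v_0=\frac{C}{\epsilon^2C_0^2L}.$$

*Proof.* The transpose of $\mathcal L$ for the bilinear form $\operatorname{tr}(\xi^TK)$ is
$$\mathcal L^TK=\mathcal P\{(I+UX_1^T)K(I+X_2V^T)\}.$$
The equations are equivalent to the square system $\mathcal L^TG=0$. Identify a direction $\dot\theta$ with the orthogonal sum
$$\xi=\dot X_1\Lambda V^T+U\dot\Lambda V^T+U\Lambda\dot X_2^T\in T.$$
Then $\dot M=\mathcal L\xi$. The rows of $A$ and $B$ have norms at most $2\sqrt\nu$, so
$$\|\dot X_k\|_F\le2\|\xi\|_F/\sigma,\qquad\|\dot\Lambda\|_F\le\|\xi\|_F,\qquad\|\dot M\|_{\max}\le C\sqrt\nu\|\xi\|_F. \tag{13}$$

Put $\Gamma\xi=\Omega\circ c\circ g'(M)\circ\mathcal L\xi$. The derivative of $\mathcal L^TG$ is $-\mathcal H\xi$, where
$$\mathcal H\xi=\mathcal L^T\Gamma\xi-\mathcal P\{U\dot X_1^TG(I+X_2V^T)+(I+UX_1^T)G\dot X_2V^T\}.$$
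The second term has norm at most $8\epsilon\pi\|\xi\|_F$. Lemmas 2 and 4(a) give
$$\operatorname{Re}\langle\xi,\mathcal H\xi\rangle\ge\sum_e\omega_e(\kappa^{-1}-\kappa|c_e-1|)|\xi_e|^2-C\epsilon\pi\|\xi\|_F^2\ge\frac{\pi}{8\kappa}\|\xi\|_F^2.$$
The last step applies Lemma 4(c), with $X_1=X_2=0$, to a small multiple of $\xi$. Thus $\|\mathcal H^{-1}\|\le C/\pi$.

The response to cell $e$ is $\xi^{(e)}=\mathcal H^{-1}\mathcal L^TE_e$. Given a linear functional $\varphi$ on $T$, write $\varphi(\mathcal H^{-1}\,\cdot)=\operatorname{tr}(\xi_0^T\,\cdot)$ with $\xi_0\in T$. Then
$$\sum_ew_e|\varphi(\xi^{(e)})|^2=\|\mathcal L\xi_0\|_w^2\le C\|\varphi\|^2/\pi. \tag{14}$$

Apply (13) and (14) coordinate by coordinate, and use $\pi\sigma^2\ge C_0^2NL$. For $F=KX_k/\epsilon$, the two sums in the lemma are at most
$$\frac{C(\|K\|_F^2\vee r\|K\|_2^2)}{\epsilon^2C_0^2NL}.$$
In (10), $K$ is the identity, $D_j/\sqrt\pi$, $D_i'/\sqrt\pi$, or a coordinate row divided by $\sqrt\nu$. In each case $\|K\|_F^2\vee r\|K\|_2^2\le CN$, by (6) and Lemma 2.

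The same argument handles $\Lambda$. For an entry of $M$, it gives $C\nu/(\pi\epsilon^2\delta^2)\le v_0$.

Finally, $G^{(e)}=E_e-\Gamma\xi^{(e)}$. The column sums of $w$ give $\sum_ew_e\|E_ex\|^2\le CN\pi$. The functional $\xi\mapsto\{(\Gamma\xi)x\}_i$ has squared norm at most $C\pi\sum_j\omega_{ij}|x_j|^2$. By (14),
$$\sum_ew_e\|(\Gamma\xi^{(e)})x\|^2\le C\sum_{i,j}\omega_{ij}|x_j|^2\le CN\pi.$$
Left multiplication is symmetric, and $CN\pi/\lambda^2\le v_0$. ∎

### A.4 Existence of a regular solution

We increase the noise from zero and control $S$ through (7). Bounding trace moments by an integration-by-parts identity is familiar from Stein's method; compare Mackey et al. (2014).

**Lemma 7.** *With conditional probability at least $1-7N^{-7}$, $c$ is good and $(Y,c)$ has a regular solution.*

*Proof.* **Localization.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$, $\chi(x)\ge x$ on $[0,1]$, and $\chi=1$ on $[1/2,\infty)$. For admissible $c$, set $\Phi(y,c)=\chi(S)$ if a regular solution exists, and $\Phi(y,c)=1$ otherwise.

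By Lemmas 5 and 6 and the holomorphic implicit function theorem, the set where a regular solution exists is open. On this set, $F$ and $F^{(e)}$ are smooth in $(y,c)$ and holomorphic in $c$. The subset where $S\le1/2$ is closed among pairs with admissible $c$, because these solutions are bounded and their limits are again regular solutions. Hence $\Phi$ is smooth.

Let $\zeta(c)$ be the indicator of the $\alpha/2$-neighborhood of the good set, convolved with a product mollifier of radius $\alpha/4$. Then $\zeta$ takes values in $[0,1]$, equals one near every good vector, and has compact support in the admissible set. Its first partial derivatives are bounded by $C$.

For $s\in[0,1]$, put
$$y^s=g(M^*)+sz,\qquad H(s)=\mathbb E\{\zeta(c)\Phi(y^s,c)\}.$$
At $s=0$, the point $\theta=(0,0,\Sigma)$ is a regular solution with $S=0$. Thus $H(0)=0$.

**Differentiation.** For $e=(i,j)$, let $b_e=y^s_e-g_j(m_e)$, so that $|b_e|\le d_e+1$. The chain rule gives
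$$\partial_sF=\sum_ec_ez_eF^{(e)},\qquad\partial F/\partial c_e=b_eF^{(e)}.$$
Define
$$S_e=q\sum_F\operatorname{tr}\{(F^HF)^{q-1}F^HF^{(e)}\},$$
$$S_{e\bar e}=q\sum_F\sum_{k=0}^{q-1}\operatorname{tr}\{(F^HF)^kF^{(e)H}(FF^H)^{q-1-k}F^{(e)}\}.$$
Put $\phi_e=\chi'(S)S_e$, extended smoothly by zero where there is no regular solution. Since $F$ and $F^{(e)}$ are holomorphic in $c_e$,
$$\partial_s\Phi=2\operatorname{Re}\sum_ec_ez_e\phi_e,\qquad\bar\partial_{c_e}\phi_e=\bar b_e\{\chi''(S)|S_e|^2+\chi'(S)S_{e\bar e}\}. \tag{15}$$

Apply (7) in the variable $c_e$. When $c_e=0$, neither the equations nor (10) involve $z_e$, because $w$ is fixed. Hence $\mathbb E\{z_e(\zeta\phi_e)|_{c_e=0}\}=0$. All variables range over compact sets, so we may differentiate under the expectation to obtain
$$H'(s)=2\operatorname{Re}\sum_e\mathbb E\{z_e\tau(c_e)\,\bar\partial_{c_e}(\zeta\phi_e)\}. \tag{16}$$

**Bounding the derivative.** Take complete left and right singular bases $(u_l)$ and $(v_m)$ of each $F$, with singular values $\mu_m$ padded by zeros. Then
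$$S_{e\bar e}=q\sum_F\sum_{k=0}^{q-1}\sum_{l,m}\mu_m^{2k}\mu_l^{2(q-1-k)}|u_l^HF^{(e)}v_m|^2.$$
Keeping only $l=m$ and using Cauchy–Schwarz gives $|S_e|^2\le S\,S_{e\bar e}$.

The product of singular values above is at most $\mu_m^{2q-2}+\mu_l^{2q-2}$. Lemma 6, Hölder's inequality and $N^{3/q}\le e^3$ therefore give
$$\sum_ew_eS_{e\bar e}\le2q^2v_0\sum_F\sum_m\mu_m^{2q-2}\le Cq^2v_0S^{1-1/q}. \tag{17}$$

We have $|z_eb_e|\le2w_e$, and $S\le\Phi$ at regular solutions. By (15), (17) and Jensen's inequality, the terms of (16) that differentiate $\phi_e$ add up to at most $Cq^2v_0H^{1-1/q}$.

The terms that differentiate $\zeta$ vanish when $c$ is good. By (9), (17) and Cauchy–Schwarz, they add up to at most $CN^{-10}\cdot Nq\sqrt{v_0}\le N^{-8}$.

For large $C_0$ we have $Cqv_0\le e^{-8}$. Young's inequality now yields
$$H'\le qe^{-8}H^{1-1/q}+N^{-8}\le qH+e^{-8q}+N^{-8}\le qH+2N^{-8}.$$
Hence $H(1)\le2e^qN^{-8}\le6N^{-7}$. If $c$ is good and $(Y,c)$ has no regular solution, then $\zeta\Phi=1$. Together with (9), this proves the lemma. ∎

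### A.5 Completion of the proof

After removing the conditioning, the event of Lemma 7 has probability at least $1-N^{-6}$. It does not involve $M_0$. On this event, the regular solution satisfies
$$\|M-M^*\|_{\max}\le\epsilon\delta=\epsilon C_0\sqrt{\nu L/\pi}.$$
Every $M_0$ has $\mathcal V(M_0-M)\le C\rho^2N^3$. For $t_0\ge C_1\log(\rho N)$, Lemmas 4(c) and 5 give
$$\pi\|M_{t_0}-M\|_F^2\le1/N\le\nu L.$$
Taking real parts cannot increase the distance to $M^*$. This proves Theorem 2. ∎

## B Proof of Theorem 3

The argument is symmetric in rows and columns, so assume $n\ge p$.

For a primitive $r$th root of unity $u$, let $H_{kl}=\operatorname{Re}u^{kl}+\operatorname{Im}u^{kl}$. Then $H^TH=rI$ and $\|H\|_{\max}\le\sqrt2$. Divide the rows into $r$ groups with sizes in $[n/(2r),2n/r]$, and divide the columns likewise.

Let $M^0$ equal $4s\sqrt{r/(np)}\,H_{kl}$ on block $(k,l)$. Its nonzero singular values lie in $[2s,8s]$, and $\|M^0\|_{\max}\le\rho/2$.

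For $i\le n$, obtain $M^i$ by adding $t=2c_0\varepsilon_*$ to the entries of row $i$ in the first column group. For small $c_0$, we have $t\le\rho/2$, and the perturbation has norm at most
$$t\sqrt{2p/r}\le s\sqrt{r/n}\le s.$$
The rows of $M^i$ remain constant on column groups. Thus $M^i$ has rank $r$, singular values in $[s,9s]$, and $\|V\|_{2\to\infty}^2\le2r/p$. Its rows have norm at most $(4\sqrt2+1)s\sqrt{r/n}$, so $\|U\|_{2\to\infty}\le7\sqrt{r/n}$. Hence $M^i\in\mathcal M(r,s)$.

These $n$ matrices are at mutual max-norm distance $t$. For small $c_0$, the laws of the observed data satisfy
$$\mathrm{KL}(\mathbb P_{M^i}\|\mathbb P_{M^0})\le2\kappa^2\pi pt^2/r\le\tfrac14\log n.$$
Since $n\ge16$, Fano's inequality shows that every test of $i$ errs with average probability at least $1-1/4-\log2/\log n\ge1/2$. An estimate with error below $t/2$ identifies $i$, so the theorem follows. ∎

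## C Proof of Corollaries

We first check Assumption 2. The normal model satisfies it with $\kappa$ independent of $\rho$.

In every other model of Section 2.3, the transformed response is bounded, and $g_j$ is holomorphic near the real line with positive derivative on it. For the $\tanh$ transformation, this holds because $g_j$ is a ratio of entire functions whose denominator is positive on the real line. There, $g_j'$ equals $\operatorname{Cov}(\tanh y,y)>0$ divided by the dispersion. For fixed $\rho$, compactness gives Assumption 2 with a fixed $\kappa$.

Under (4), $\nu\lesssim r/(n\wedge p)$. Since $np/N\ge(n\wedge p)/2$, the condition $\sigma_r(M^*)\ge\sigma$ follows from
$$(n\wedge p)\pi\ge C\rho^2r^{-2\eta}L.$$
This proves Corollary 1. Condition (4) also permits $\rho\asymp r^{1+\eta}$, which proves Corollary 2.

For Corollary 3, the divergence condition of Theorem 3 holds in exponential families because their variances are bounded on $[-\rho,\rho]$. It holds for probit data because $g_j$ is Lipschitz and bounded away from zero and one there.

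If $(n\wedge p)\pi\ge288C_0^2rL$, then $s\ge\sigma$, and Theorem 2 gives the matching upper bound. Otherwise $\varepsilon_*\gtrsim1$, and the zero estimator has error at most $\rho$. ∎
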